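\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\diam}{\mathrm{diam}\,}
\newcommand{\gh}{\mathrm{graph}\,}

\numberwithin{equation}{section}

\title[Strict differentiability of closed sets]{Geometric characterizations of the finite dimensional strict differentiability of closed sets}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Let $S$ be a closed subset of a real Banach space whose Clarke tangent cone at $\bar x$ contains $k\geq 1$ linearly independent vectors. No representation of $S$ as a graph or an epigraph is assumed. We prove that, near $\bar x$, the set $S$ is the graph over a $k$-dimensional epi-Lipschitz set of a Lipschitz mapping which is strictly differentiable at the base point IFF $S$ is linearly connected at $\bar x$ and has zero $(k+1)$-dimensional Hausdorff measure near $\bar x$ IFF $S$ is linearly $(k-1)$-connected at $\bar x$ and has topological dimension at most $k$ near $\bar x$. The order $k-1$ cannot be lowered in $c_0$, but for topological $k$-manifolds the order $\max\{0,\lfloor k/2\rfloor-1\}$ suffices. We also prove that a closed subset of a Banach space is a $k$-dimensional $C^1$-submanifold IFF at each of its points the Clarke tangent cone contains a $k$-dimensional subspace and the lower $k$-density is less than $3/2$. Such a criterion was known in $\R^n$, for continuously varying flat contingent cones, in codimension one and for definable sets.
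\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a real Banach space, $S\subset X$ a closed set with distance function $d_S$, and $\bar x\in S$. The {\it Clarke tangent cone} $T(S,\bar x)$ consists of the vectors $v\in X$ such that
$$\frac{d_S(x+tv)}{t}\longrightarrow 0\quad\hbox{as } t\to0^+ \hbox{ and } x\to\bar x \hbox{ in } S.$$
It is closed and convex (see \cite{Cl}). We say that $S$ is {\it strictly differentiable of dimension $k$} at $\bar x$ if it coincides near $\bar x$ with the graph of a Lipschitz mapping of $k$ real variables which is strictly Hadamard differentiable at the corresponding point. In that case $T(S,\bar x)$ is a $k$-dimensional subspace. This paper is about the converse.

The converse holds when $S$ is already known to be a Lipschitz graph in smooth coordinates. This is due to Rockafellar \cite{R85} in finite dimension, and to Jourani and Sene \cite[Theorem 5.2]{JS} for mappings with values in a Banach space. The paper \cite{JS} gives a parallel result for boundaries of epi-Lipschitz sets. For general sets the converse is false, because several sheets may be tangent to the same plane. The classical characterizations of $C^1$-manifolds exclude this by hypothesis: Valiron and Gluck \cite{Gl} require the projection on the tangent plane to be locally injective, and Bigolin and Greco \cite{BG}, who also give the history, require all limits of secants to be tangent. A criterion of another kind was found by Ghomi and Howard \cite{GH}: a locally closed set in $\R^n$ whose contingent cones are continuously varying hyperplanes, of multiplicity at most some $m<3/2$, is a $C^1$-hypersurface. Kurdyka, Le Gal and Nguyen \cite{KLN} obtained the analogue in higher codimension for sets definable in an o-minimal structure.

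Our aim is to find what must be added to the size of the Clarke tangent cone in order to characterize strict differentiability among all closed sets. Call $S$ {\it linearly connected} at $\bar x$ if points $a,b\in S$ near $\bar x$ can be joined in $S$ by a path of diameter at most a constant times $\|a-b\|$. Call it {\it linearly $j$-connected} if spheres of dimension at most $j$ can be filled with the same control. These properties are invariant under bi-Lipschitz homeomorphisms, and fractals such as the von Koch curve have them. Suppose that the single cone $T(S,\bar x)$ contains a subspace of finite dimension $k\geq1$. We show that each of the following conditions is then necessary and sufficient for $S$ to be strictly differentiable of dimension $k$ at $\bar x$:
\begin{itemize}
\item[$\bullet$] $S$ is linearly connected at $\bar x$ and has zero $(k+1)$-dimensional Hausdorff measure near $\bar x$;
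\item[$\bullet$] $S$ is linearly $(k-1)$-connected at $\bar x$ and has topological dimension at most $k$ near $\bar x$;
\item[$\bullet$] the lower $k$-density of $S$ is bounded near $\bar x$ by a constant less than $3/2$.
\end{itemize}
The first two conditions also apply when the cone merely contains $k$ independent vectors, and then they characterize the graphs over epi-Lipschitz sets (Theorem \ref{main}). Thus a linearly connected set with $k$ independent Clarke tangent vectors at a point is either such a graph or has Hausdorff dimension at least $k+1$. For topological $k$-manifolds about half of the connectivity suffices, and plain linear connectivity suffices if $k\leq3$ (Theorem \ref{manifold}). In particular, the dimension criterion of \cite{R85,JS} passes from Lipschitz graphs to all bi-Lipschitz or quasisymmetric images of $\R^k$. The density condition also yields the $C^1$ criteria of \cite{GH,KLN} for finite dimensional submanifolds of any Banach space, with no assumption of definability, local compactness, flatness of the contingent cones or continuity of the tangent planes (Theorem \ref{global}).

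All these results come from one lifting property (Proposition \ref{lift}). Its proof combines extension over skeleta, as in Michael's selection theory \cite{Mi}, with an iteration of Lyusternik--Graves type \cite{Gr}.

Section 2 collects the known facts that we use. Section 3 introduces linearly connected sets and proves the lifting property. Section 4 contains the characterizations by dimension, with examples showing their limits. Section 5 contains those by density.

\section{Tools of nonsmooth analysis and dimension theory}

Throughout, $S$ is a closed subset of a real Banach space $X$, $\bar x\in S$, and $k\geq1$ is an integer. We write $B(x,r)$ for closed balls, $B_V$ for the closed unit ball of a subspace $V$, and $\D^i$ for the Euclidean unit ball of $\R^i$. Mappings on compact spaces are measured in the supremum norm.

As $d_S$ is $1$-Lipschitzian, tangency is uniform on every compact set $Q\subset T(S,\bar x)$: for each $\eta>0$ there is $\rho>0$ such that
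\begin{equation}\label{unif}
d_S(x+tq)<\eta t\quad\forall\, x\in S\cap B(\bar x,\rho),\ \forall\, t\in\,]0,\rho],\ \forall\, q\in Q.
\end{equation}
The contingent cone is $K(S,x)=\limsup_{t\to0^+}(S-x)/t$, and it contains $T(S,x)$. Limits of sets are taken in the sense of Painlev\'e and Kuratowski. If $X$ has finite dimension, then (see \cite[Theorem 6.26]{RW})
\begin{equation}\label{KT}
T(S,\bar x)=\liminf_{S\ni x\to\bar x}K(S,x).
\end{equation}

Let $V$ be a finite dimensional space. A Lipschitz mapping $g$ from $V$ to a Banach space is {\it strictly differentiable} at $\bar u$ if, for some linear mapping $Dg(\bar u)$,
$$g(u)-g(u')-Dg(\bar u)(u-u')=o(\|u-u'\|)\quad\hbox{as } u,u'\to\bar u.$$
For such mappings the strict Hadamard and strict Fr\'echet notions agree, and strict differentiability throughout an open set is the $C^1$ property. A closed set $A\subset V$ is {\it epi-Lipschitzian} at $\bar u\in A$ if there are $v\in V$ and $\gamma>0$ with
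$$A\cap B(\bar u,\gamma)+t(v+\gamma B_V)\subset A\quad\forall\, t\in\,]0,\gamma[.$$
By \cite{R79}, either $\bar u$ is then interior to $A$, or $A$ coincides near $\bar u$ with the epigraph of a Lipschitz function in suitable linear coordinates.

We denote the covering dimension of a metric space $Y$ by $\dim Y$. We need three classical facts about it.
\begin{itemize}
\item[(D1)] If $\dim Y\leq m$, every continuous mapping from a closed subset of $Y$ to the $m$-sphere extends continuously to $Y$ (see \cite{En}).
\item[(D2)] If $Y$ is compact and every continuous mapping $Y\to\R^{m+1}$ is a uniform limit of continuous mappings omitting $0$, then $\dim Y\leq m$ (see \cite[Chapter VI]{HW}).
\item[(D3)] If $Y\subset\R^k$ is compact and $\dim Y=n\geq0$, there is an open set $O\subset\R^k$ with $H_{k-n}(O,O\setminus Y;\mathbb Z)\neq0$. This is Alexandroff's homological description of dimension \cite{Al}, combined with Alexander duality \cite[Section 6.2]{Sp}.
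\end{itemize}

Let $\omega_k$ be the volume of $\D^k$, and let $\Hm^k$ be the Hausdorff measure on $X$ built from $\omega_k(\diam/2)^k$. The {\it lower $k$-density} of $S$ at $x$ is
$$\Theta^k_*(S,x)=\liminf_{s\to0^+}\frac{\Hm^k(S\cap B(x,s))}{\omega_ks^k}.$$
Sets of finite measure are separable. If $V\subset X$ is a $k$-dimensional subspace, the following hold.
\begin{itemize}
\item[(H1)] $\Hm^k$ is a Haar measure on $V$ and $\Hm^k(B_V)=\omega_k$ (see \cite{Ki}).
\item[(H2)] If $Z\subset X$ is a separable Borel set and $f:Z\to V$ is $\ell$-Lipschitzian, then $\int_V\#f^{-1}(u)\,d\Hm^k(u)\leq\ell^k\Hm^k(Z)$ (see \cite[2.10.11]{Fe}).
\end{itemize}

\section{Linearly connected sets}

\begin{definition}\label{deflc}
Let $j\geq-1$. The set $S$ is {\it linearly $j$-connected} at $\bar x$ if there are $c\geq1$ and a neighbourhood $U$ of $\bar x$ such that, for $1\leq i\leq j+1$, every continuous $f:\partial\D^i\to S\cap U$ has a continuous extension $F:\D^i\to S$ with
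$$\diam F(\D^i)\leq c\,\diam f(\partial\D^i).$$
For $j=0$ we say that $S$ is {\it linearly connected} at $\bar x$. For $j=-1$ the condition is empty.
\end{definition}

Linear connectivity is also known as bounded turning. It holds for quasiconvex (Lipschitz normally embedded) sets, but it does not require any rectifiable path. Here is a further class of examples. An embedding $\varphi$ of a set $C\subset\R^k$ in $X$ is {\it weakly quasisymmetric} if there is $H\geq1$ such that, for $p,q,z\in C$,
$$|z-p|\leq|q-p|\ \Longrightarrow\ \|\varphi(z)-\varphi(p)\|\leq H\|\varphi(q)-\varphi(p)\|.$$
Bi-Lipschitz and quasisymmetric embeddings have this property.

\begin{lemma}\label{qs}
If a neighbourhood of $\bar x$ in $S$ is the image of a convex subset of $\R^k$ by a weakly quasisymmetric embedding $\varphi$, then $S$ is linearly $j$-connected at $\bar x$ for every $j$.
\end{lemma}

\begin{proof}
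Given $f$, let $E$ be the image of $\varphi^{-1}\circ f$ and choose $p,q\in E$ with $|p-q|=\diam E$. Extend $\varphi^{-1}\circ f$ by coning to $p$, and compose with $\varphi$. Every point $z$ of the cone satisfies $|z-p|\leq|q-p|$, so $c=2H$ works.
\end{proof}

The next lemma extends \eqref{unif} from points to polyhedra.

\begin{lemma}\label{approx}
Let $S$ be linearly $(m-1)$-connected at $\bar x$, where $m\geq0$, let $Q\subset T(S,\bar x)$ be compact and let $\eta>0$. There is $\rho>0$ with the following property. If $L$ is a compact polyhedron of dimension at most $m$, if $\sigma:L\to S\cap B(\bar x,\rho)$ and $q:L\to Q$ are continuous, and if $t\in\,]0,\rho]$, then some continuous $\sigma':L\to S$ satisfies $\|\sigma'-\sigma-tq\|\leq\eta t$.
\end{lemma}

\begin{proof}
Take $c$ and $U$ from Definition \ref{deflc}. Put $a_0=1$, $a_i=c(2a_{i-1}+1)+a_{i-1}+1$ and $\eta'=\eta/a_m$. Choose $\rho$ so that \eqref{unif} holds with $\eta'$ and so that $U$ contains the ball about $\bar x$ of radius $\rho(1+\eta+\max_{v\in Q}\|v\|)$.

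Let $h=\sigma+tq$, and triangulate $L$ so that the image under $h$ of each simplex has diameter at most $\eta't$. By \eqref{unif} we can define $\sigma'$ on the vertices, with values in $S$ and with $\|\sigma'-h\|\leq\eta't$. Suppose that $\sigma'$ is defined on the $(i-1)$-skeleton, $i\leq m$, with $\|\sigma'-h\|\leq a_{i-1}\eta't$. It maps the boundary of each $i$-simplex to a subset of $S\cap U$ of diameter at most $(2a_{i-1}+1)\eta't$. Extending by Definition \ref{deflc}, we get $\|\sigma'-h\|\leq a_i\eta't$ on the $i$-skeleton. The case $i=m$ is the assertion.
\end{proof}

Now suppose that $v_1,\dots,v_k\in T(S,\bar x)$ are linearly independent. Let $V$ be their span, and let $\pi:X\to V$ be any continuous linear projection, with kernel $W$. Since $T(S,\bar x)$ is a convex cone, a large multiple $\bar v\neq0$ of $v_1+\dots+v_k$ satisfies
\begin{equation}\label{vbar}
\bar v+2B_V\subset T(S,\bar x).
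\end{equation}
If $V\subset T(S,\bar x)$, then \eqref{vbar} also holds with $\bar v=0$. We show that the projection of $\sigma'$ can be prescribed exactly.

\begin{proposition}[Lifting of polyhedra]\label{lift}
Let $S$ be linearly $(m-1)$-connected at $\bar x$, where $m\geq0$, let $\bar v\in V$ satisfy \eqref{vbar} and let $\varepsilon>0$. There is $r>0$ with the following property. Let $L$ be a compact polyhedron of dimension at most $m$, let $t\in\,]0,r]$, and let $\sigma:L\to S\cap B(\bar x,r)$ and $\tau:L\to tB_V$ be continuous. Then there is a continuous $\sigma':L\to S$ such that
$$\pi\sigma'=\pi\sigma+t\bar v+\tau\quad\hbox{and}\quad\|\sigma'-\sigma-t\bar v-\tau\|\leq\varepsilon t.$$
\end{proposition}

\begin{proof}
Let $\rho$ be given by Lemma \ref{approx} for $Q=\bar v+2B_V$ and $\eta=\min\{\varepsilon,1\}/(1+\|\pi\|)$. Put $r=\rho/(\|\bar v\|+4)$, $t_i=2^{-i}t$, $\sigma_0=\sigma$ and $\tau_0=\tau$. Suppose that $\sigma_{i-1}:L\to S\cap B(\bar x,\rho)$ and $\tau_{i-1}:L\to2t_iB_V$ have been constructed. Lemma \ref{approx}, applied with $t_i$ and $q=\bar v+\tau_{i-1}/t_i$, gives $\sigma_i:L\to S$ such that
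$$\sigma_i=\sigma_{i-1}+t_i\bar v+\tau_{i-1}+e_i,\qquad\|e_i\|\leq\eta t_i.$$
Set $\tau_i=-\pi e_i$. Then $\|\tau_i\|\leq t_i=2t_{i+1}$. Moreover $\|\sigma_i-\sigma_{i-1}\|\leq(\|\bar v\|+3)t_i$ at each step, so $\sigma_i$ takes its values in $B(\bar x,\rho)$ and the construction continues.

The sequence $(\sigma_i)$ converges uniformly. Its limit $\sigma'$ takes its values in the closed set $S$, and
$$\sigma'=\sigma+t\bar v+\tau+\sum_{i\geq1}(e_i-\pi e_i).$$
The last sum has values in $W$ and norm at most $(1+\|\pi\|)\eta t\leq\varepsilon t$.
\end{proof}

\section{Strict differentiability of linearly connected sets}

An example shows what has to be excluded. Let
$$\Gamma=\{(\zeta^2,\zeta^3):\zeta\in\mathbb C\}\subset\mathbb C^2.$$
This is a topological surface of locally finite area. Its contingent cones are real $2$-planes which vary continuously, so $T(\Gamma,0)=\mathbb C\times\{0\}$ by \eqref{KT}. Yet $\Gamma$ has two sheets over this plane. For $s>0$ the points $(s^2,\pm s^3)$ are at distance $2s^3$, while every path joining them in $\Gamma$ has diameter at least $s^2$. Hence $\Gamma$ is not linearly connected at $0$.

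\begin{definition}\label{defpiece}
We say that $S$ is a {\it strictly differentiable $k$-piece} at $\bar x$ if there are
\begin{itemize}
\item[$\bullet$] a topological direct sum $X=V\oplus W$ with $V$ of dimension $k$,
\item[$\bullet$] a closed set $A\subset V$ which is epi-Lipschitzian at a point $\bar u\in A$,
\item[$\bullet$] a Lipschitz mapping $g:V\to W$, strictly differentiable at $\bar u$, with $\bar x=\bar u+g(\bar u)$,
\end{itemize}
and a neighbourhood $\Omega$ of $\bar x$, such that
$$S\cap\Omega=\Omega\cap\{u+g(u):u\in A\}.$$
If $\bar u$ can be taken interior to $A$, we say that $S$ is {\it strictly differentiable of dimension $k$} at $\bar x$.
\end{definition}

We call $S$ {\it flat along} a subspace $V$ at $\bar x$ if $d_V(a-b)=o(\|a-b\|)$ as $a,b\to\bar x$ in $S$. This is the classical paratangency condition, and the next lemma is a variant of results recalled in \cite{BG}.

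\begin{lemma}\label{flat}
\begin{itemize}
\item[$1)$] Let $S$ be a strictly differentiable $k$-piece at $\bar x$. Then $T(S,\bar x)$ spans a $k$-dimensional space $V'$, the set $S$ is flat along $V'$ at $\bar x$, and a neighbourhood of $\bar x$ in $S$ is a bi-Lipschitz image of a ball or a half-ball of $\R^k$. If $\bar u$ is interior to $A$, then $T(S,\bar x)=V'$.
\item[$2)$] Let $V$ be spanned by $k$ independent vectors of $T(S,\bar x)$, and let $S$ be flat along $V$ at $\bar x$. Then $S$ is a strictly differentiable $k$-piece at $\bar x$. It is strictly differentiable of dimension $k$ at $\bar x$ if $V\subset T(S,\bar x)$, or if $S$ is a topological $k$-manifold near $\bar x$.
\item[$3)$] If $S$ is strictly differentiable of dimension $k$ at each of its points, it is a $k$-dimensional $C^1$-submanifold of $X$.
\end{itemize}
\end{lemma}

Here and below, manifolds have no boundary.

\begin{proof}
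$1)$ Put $V'=\{h+Dg(\bar u)h:h\in V\}$. Strict differentiability of $g$ gives flatness along $V'$, whence $T(S,\bar x)\subset V'$. It also shows that $h+Dg(\bar u)h\in T(S,\bar x)$ whenever $u+th\in A$ for all $u\in A$ near $\bar u$ and all small $t>0$. Such vectors $h$ fill a ball, and they fill $V$ if $\bar u$ is interior to $A$. The bi-Lipschitz parametrization comes from the local description of epi-Lipschitz sets in Section 2.

$2)$ By flatness, $\|a-b-\pi(a-b)\|=o(\|a-b\|)$ as $a,b\to\bar x$ in $S$. So for small $\rho$ the projection $\pi$ is a bi-Lipschitz mapping of $S\cap B(\bar x,\rho)$ onto a set $A\subset V$, which is closed by completeness. Its inverse has the form $u\mapsto u+g_0(u)$ with $g_0:A\to W$. With $\bar u=\pi\bar x$, the Lipschitz constant of $g_0$ on $A\cap B(\bar u,s)$ tends to $0$ with $s$.

Proposition \ref{lift}, with $L$ a point, gives $u+t(\bar v+B_V)\subset A$ for $u\in A$ near $\bar u$ and small $t>0$. Thus $A$ is epi-Lipschitzian at $\bar u$. Hence there is a Lipschitz mapping $R:V\to A$ which fixes the points of $A$ near $\bar u$: retract onto a small ball and then, if necessary, vertically onto the epigraph. The mapping $g=g_0\circ R$ has strict derivative $0$ at $\bar u$ and satisfies Definition \ref{defpiece}. If $V\subset T(S,\bar x)$, the choice $\bar v=0$ shows that $\bar u$ is interior to $A$. If $S$ is a $k$-manifold near $\bar x$, this follows from invariance of domain.

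$3)$ Locally $S$ is the graph of a Lipschitz mapping $g:V\to W$. At a point $x=u+g(u)$ of this graph, the $k$-dimensional space $T(S,x)$ meets $W$ only at $0$, because $g$ is Lipschitzian. So it is the graph of a linear mapping $V\to W$, and flatness along it means that $g$ is strictly differentiable at $u$. Therefore $g$ is of class $C^1$.
\end{proof}

The main step is that a linearly connected set which is not flat must be large.

\begin{proposition}\label{large}
Let $V$ be spanned by $k$ independent vectors of $T(S,\bar x)$, and let $1\leq m\leq k$. Suppose that $S$ is linearly $(m-1)$-connected at $\bar x$ and is not flat along $V$ at $\bar x$. Then for every neighbourhood $U$ of $\bar x$ the following hold.
\begin{itemize}
\item[$a)$] For some $w^*\in X^*$, the image of $S\cap U$ under $(\pi,w^*):X\to V\times\R$ has nonempty interior. Moreover $S\cap U$ contains a nonconstant path on which $\pi$ is constant.
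\item[$b)$] There is a set $Y\subset S\cap U$, closed in $X$, such that $\dim Y\geq m+1$ and $\pi(Y)$ lies in an affine subspace of dimension $m$.
\end{itemize}
\end{proposition}

\begin{proof}
There are $\kappa\in\,]0,1]$ and pairs $a\neq b$ in $S$, arbitrarily close to $\bar x$, with $d_V(b-a)\geq\kappa\|b-a\|$. Let $c$ be the constant of Definition \ref{deflc}, fix $\bar v\neq0$ in $V$ satisfying \eqref{vbar}, and put $\varepsilon=\kappa/(12c\|\pi\|)$. Take $r$ from Proposition \ref{lift}, small enough that $B(\bar x,r)\subset U$. For a pair as above put
$$d=\|b-a\|,\qquad t=2c\|\pi\|d,\qquad p=\pi a+t\bar v,$$
so that $2\varepsilon t=\kappa d/3$. Choose the pair so close to $\bar x$ that $B(a,(2\|\bar v\|+2)t)\subset B(\bar x,r)$, and that there is a path $\gamma:[0,1]\to S$ from $a$ to $b$ of diameter at most $cd$. All the mappings into $S$ constructed below take their values in this ball about $a$. By the Hahn--Banach theorem there is $w^*\in X^*$ of norm one which vanishes on $V$ and satisfies $w^*(b-a)\geq\kappa d$. Hence
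$$\alpha:=w^*(a)+2\varepsilon t\ <\ \beta:=w^*(b)-2\varepsilon t.$$

$a)$ Let $u\in\frac t2B_V$. Apply Proposition \ref{lift} to $\gamma$ and $\tau(s)=u+\pi(a-\gamma(s))$, which has norm at most $t$. We obtain a path $\gamma'$ in $S\cap U$ with $\pi\gamma'\equiv p+u$ and $|w^*\gamma'-w^*\gamma|\leq\varepsilon t$. Along $\gamma'$ the functional $w^*$ takes all values in $[\alpha,\beta]$. So $\gamma'$ is nonconstant, and the image of $S\cap U$ contains $(p+\frac t2B_V)\times[\alpha,\beta]$.

$b)$ Choose $u_1,\dots,u_{m-1}\in V$ such that $u_1,\dots,u_{m-1},\bar v$ are independent and $\sum\|u_i\|\leq t/2$. Write the points of $L=[0,1]^m$ as $(s,\xi)$ with $\xi\in[0,1]^{m-1}$, and put $u(\xi)=\sum\xi_iu_i$. Proposition \ref{lift}, applied to $(s,\xi)\mapsto\gamma(s)$ and $\tau(s,\xi)=u(\xi)+\pi(a-\gamma(s))$, gives $\sigma_0:L\to S$ with
$$\pi\sigma_0(s,\xi)=p+u(\xi),\qquad|w^*\sigma_0(s,\xi)-w^*\gamma(s)|\leq\varepsilon t.$$
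Let $Y$ be the closed set of all $x\in S\cap B(\bar x,r)$ such that $\pi x=p+u(\xi)+\lambda\bar v$ for some $\xi\in[0,1]^{m-1}$ and $\lambda\in[0,t]$. Let $\phi:\R\to[0,1]$ be continuous, equal to $0$ on $]-\infty,\alpha]$ and to $1$ on $[\beta,+\infty[$. Define
$$h:Y\to C:=L\times[0,t],\qquad h(x)=(\phi(w^*(x)),\xi,\lambda).$$
Suppose that $\dim Y\leq m$. Since $\partial C$ is an $m$-sphere, (D1) gives a continuous $\theta:Y\to\partial C$ which agrees with $h$ on $h^{-1}(\partial C)$. Let $\chi:\partial C\to L/\partial L$ send $(z,0)$ to the class of $z$, and every other point to the class of $\partial L$. This mapping is continuous.

Let $\mathcal A$ be the set of pairs $(\lambda,\sigma)$, with $\lambda\in[0,t]$ and $\sigma:L\to S$ continuous, such that
$$\pi\sigma=\pi\sigma_0+\lambda\bar v,\qquad\|\sigma-\sigma_0-\lambda\bar v\|\leq\varepsilon\lambda.$$
It is closed in $\R\times C(L,X)$. For such a pair, $\sigma(L)\subset Y$ and $|w^*\sigma(s,\xi)-w^*\gamma(s)|\leq2\varepsilon t$. Consequently $h\sigma$ maps each face $E$ of $L$ into $E\times\{\lambda\}$. Thus $\chi\theta\sigma$ induces a mapping of the $m$-sphere $L/\partial L$ into itself. Its degree $\deg(\lambda,\sigma)$ is locally constant on $\mathcal A$, because $L$ is compact and $\chi\theta$ is continuous.

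If $\lambda=0$ or $\lambda=t$, then $\theta\sigma=h\sigma$ on all of $L$. For $\lambda=t$ the induced mapping is therefore constant, and the degree is $0$. For $(0,\sigma_0)$ it comes from a mapping of $L$ which preserves every face. The linear homotopy to the identity gives $\deg(0,\sigma_0)=1$.

Let $\mathcal A_1$ be the nonempty, open and closed subset of $\mathcal A$ on which the degree is $1$. Order it by
$$(\lambda,\sigma)\preceq(\lambda',\sigma')\iff\lambda\leq\lambda'\hbox{ and }\|\sigma'-\sigma-(\lambda'-\lambda)\bar v\|\leq\varepsilon(\lambda'-\lambda).$$
Along a chain, $\sigma$ is a Lipschitz function of $\lambda$, so by completeness every chain has an upper bound in $\mathcal A_1$. Zorn's lemma gives a maximal element $(\lambda,\sigma)$, and $\lambda<t$ because its degree is $1$. Apply Proposition \ref{lift} to $\sigma$, with $\tau=0$ and with $\delta\in\,]0,t-\lambda]$ in place of $t$. We get $(\lambda+\delta,\sigma')\in\mathcal A$ with $\|\sigma'-\sigma-\delta\bar v\|\leq\varepsilon\delta$. For small $\delta$ this pair lies in $\mathcal A_1$, which contradicts maximality. Hence $\dim Y\geq m+1$.
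\end{proof}

\begin{theorem}\label{main}
Let $S$ be a closed subset of a real Banach space $X$, and suppose that $T(S,\bar x)$ contains $k\geq1$ linearly independent vectors. Then the following are equivalent:
\begin{itemize}
\item[$1)$] $S$ is a strictly differentiable $k$-piece at $\bar x$;
\item[$2)$] $S$ is linearly connected at $\bar x$, and $\Hm^{k+1}(S\cap U)=0$ for some neighbourhood $U$ of $\bar x$;
\item[$3)$] $S$ is linearly connected at $\bar x$, and for some neighbourhood $U$ of $\bar x$ every continuous linear image of $S\cap U$ in $\R^{k+1}$ has empty interior;
\item[$4)$] $S$ is linearly $(k-1)$-connected at $\bar x$, and $\dim(S\cap U)\leq k$ for some neighbourhood $U$ of $\bar x$.
\end{itemize}
When they hold, $S$ is strictly differentiable of dimension $k$ at $\bar x$ if and only if $T(S,\bar x)$ contains a $k$-dimensional subspace.
\end{theorem}

\begin{proof}
Lemmas \ref{flat} and \ref{qs} show that $1)$ implies $2)$ and $4)$. Lipschitz mappings preserve $\Hm^{k+1}$-null sets, so $2)$ implies $3)$. Let $V$ be the span of the given vectors. If $3)$ holds, then $S$ is flat along $V$ at $\bar x$ by Proposition \ref{large} $a)$ with $m=1$. If $4)$ holds, the same follows from Proposition \ref{large} $b)$ with $m=k$. In both cases Lemma \ref{flat} gives $1)$. That lemma also gives the last assertion.
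\end{proof}

For topological manifolds, duality reduces the connectivity that is needed.

\begin{theorem}\label{manifold}
Let $S$ be a closed subset of a real Banach space which is a topological $k$-manifold near $\bar x$, and let $m=\max\{1,\lfloor k/2\rfloor\}$. Then $S$ is strictly differentiable of dimension $k$ at $\bar x$ if and only if $T(S,\bar x)$ contains $k$ linearly independent vectors and $S$ is linearly $(m-1)$-connected at $\bar x$.
\end{theorem}

\begin{proof}
Necessity follows from Lemmas \ref{flat} and \ref{qs}. For sufficiency, by Lemma \ref{flat} it is enough to prove flatness along the span $V$ of the given vectors. Suppose that it fails. Take $r$ from Proposition \ref{lift} with $\varepsilon=1$, and an open neighbourhood $M\subset B(\bar x,r)$ of $\bar x$ in $S$ which is homeomorphic to $\R^k$. Apply Proposition \ref{large} $b)$ with $U$ so small that $S\cap U$ is relatively compact in $M$. We get a compact set $Y\subset M$ of dimension $n\geq m+1$, with $\pi(Y)$ contained in an $m$-dimensional affine space $P$. Necessarily $n\leq k$. As $k\leq2m+1$, the integer $i=k-n$ satisfies
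$$0\leq i\leq m\quad\hbox{and}\quad i+m<k.$$
By (D3), there is a nonzero class in $H_i(O,O\setminus Y;\mathbb Z)$ for some open $O\subset M$. Like every singular class, it is the image of a class of a compact polyhedral pair $(L,L_0)$, with $\dim L\leq i$, under a continuous mapping $\sigma:(L,L_0)\to(O,O\setminus Y)$.

Let $t\in\,]0,r]$. Approximate $\pi\sigma+t\bar v$ by a piecewise affine mapping. Since $i+m<k$, arbitrarily small translates of this mapping miss $P$. So there is a continuous $\tau:L\to tB_V$ such that $\pi\sigma+t\bar v+\tau$ misses $P$. Proposition \ref{lift} then gives $\sigma':L\to S\setminus Y$ with $\|\sigma'-\sigma\|\leq(\|\bar v\|+2)t$. For small $t$, the linear homotopy from $\sigma$ to $\sigma'$ in the coordinates of $M$ is a homotopy of mappings $(L,L_0)\to(O,O\setminus Y)$. Since $\sigma'$ misses $Y$, the class is zero. This is a contradiction.
\end{proof}

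We give three corollaries. The first follows from Theorem \ref{manifold} and Lemma \ref{qs}. It dispenses with both the graph and the differentiable change of coordinates used in \cite{R85} and \cite[Theorem 5.2]{JS}.

\begin{corollary}
Suppose that a neighbourhood of $\bar x$ in $S$ is the image of an open ball of $\R^k$ by a weakly quasisymmetric embedding, for instance a bi-Lipschitz one. Then $S$ is strictly differentiable of dimension $k$ at $\bar x$ if and only if $T(S,\bar x)$ contains $k$ linearly independent vectors.
\end{corollary}

The second follows from assertion $3)$ of Theorem \ref{main} and from Lemma \ref{flat}. It applies to the boundary of any closed subset of $\R^n$, whether or not that set is epi-Lipschitzian.

\begin{corollary}
Let $S\subset\R^n$, $n\geq2$, be closed with empty interior. Then $S$ is strictly differentiable of dimension $n-1$ at $\bar x$ if and only if it is linearly connected at $\bar x$ and $T(S,\bar x)$ contains a hyperplane.
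\end{corollary}

The third extends the criterion by contingent cones of \cite[Section 5]{JS}. We recall that a criterion like its last assertion was given by Rocha and Sampaio for Lipschitz normally embedded definable sets.

\begin{corollary}
A closed set $S\subset\R^n$ is strictly differentiable of dimension $k$ at $\bar x$ if and only if it is linearly connected at $\bar x$ and $K(S,x)$ converges to a $k$-dimensional subspace as $x\to\bar x$ in $S$. Consequently, $S$ is a $k$-dimensional $C^1$-submanifold if and only if it is linearly connected at each point and its contingent cones form a continuous field of $k$-dimensional subspaces.
\end{corollary}

\begin{proof}
If $S$ is strictly differentiable at $\bar x$, it is linearly connected there and flat along $V=T(S,\bar x)$. Flatness gives $\limsup_{S\ni x\to\bar x}K(S,x)\subset V$, and \eqref{KT} gives the convergence. Conversely, if the cones converge to $V$, then $T(S,\bar x)=V$ by \eqref{KT}. If $S$ were not flat along $V$, Proposition \ref{large} $a)$ would give points $x\in S$, arbitrarily close to $\bar x$, at which $K(S,x)$ contains a unit vector of $W$. A limit of these vectors would be a unit vector in $V\cap W$, which is impossible. Lemma \ref{flat} completes the proof.
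\end{proof}

We now examine the hypotheses. The sets $\Gamma$ and $\Gamma\times\R$ show that linear connectivity cannot be dropped from Theorem \ref{manifold} for $k=2,3$. We do not claim that the order in that theorem is optimal for $k\geq4$. The set $\R^k\times\gh|\cdot|$ shows that in Theorem \ref{main} zero measure cannot be replaced by finite measure. The next proposition shows that the order $k-1$ in assertion $4)$ is optimal in the class of Banach spaces. In particular, for $k\geq2$ the measure in assertion $2)$ cannot be replaced by the topological dimension. The construction is a metric version of the method of set-valued retractions of Dranishnikov \cite{Dr}.

\begin{proposition}\label{example}
For every $k\geq1$ there are a compact set $S\subset c_0$ and $\bar x\in S$ such that $\dim S\leq k$, the set $S$ is linearly $(k-2)$-connected at every point, and $T(S,\bar x)$ contains a subspace of dimension $k+1$. In particular $S$ is not a strictly differentiable $k$-piece at $\bar x$.
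\end{proposition}

\begin{proof}
Let $\Sigma$ be the unit sphere of $\R^{k+1}$, with geodesic distance $\angle$. For $(z,y)\in\R^{k+1}\times\Sigma$ put $\psi(z,y)=0$ if $|z|\leq1/2$, and otherwise
$$\psi(z,y)=\max\big\{0,\ \min\{|z|-\tfrac12,\tfrac12\}-\angle(y,z/|z|)\big\}.$$
This function is $\Lambda$-Lipschitzian in each variable for some $\Lambda\geq1$, and $\psi(y,y)>0$. Moving $y$ away from $z/|z|$ along a great circle, through the distance $\psi(z,y)$, gives a point $p(z,y)$ with $\psi(z,p(z,y))=0$. If $y=z/|z|$ we use any great circle. The mapping $p$ is continuous on the set where $|z|\leq1/2$ or $y\neq z/|z|$.

{\it Claim.} Let $1\leq j\leq k-1$, and let $z:\D^j\to\R^{k+1}$ and $y:\partial\D^j\to\Sigma$ be continuous, with $\psi(z,y)=0$ on $\partial\D^j$. Put $\Delta=\diam y(\partial\D^j)+\diam z(\D^j)$ and $C=4+10\Lambda$. Then $y$ has a continuous extension $\D^j\to\Sigma$ with $\psi(z,y)=0$ and $\diam y(\D^j)\leq C\Delta$.

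We may assume $\Delta>0$. First extend $y$ to a mapping into $\Sigma$ whose image has diameter at most $2\Delta$. If $\Delta<1$, cone and normalize; otherwise use any extension, which exists because $j-1<k$. Let $O$ be the set of interior points of $\D^j$ where $|z|>1/2$. Perturb $y$ on $O$, by less than $\Delta$ and less than the distance to $\D^j\setminus O$, so that $y\neq z/|z|$ on $O$. This is possible since $j<k$: approximate $(y,z/|z|)$ on $O$ by a smooth pair $(y',\zeta')$ which misses the diagonal, and apply to $y'$ the smallest rotation taking $\zeta'$ to $z/|z|$. At boundary points with $|z|>1/2$ we already have $y\neq z/|z|$. Now $\psi(z,y)\leq5\Lambda\Delta$, because it vanishes on $\partial\D^j$. So $p(z,y)$ is the required extension, and the Claim is proved.

Let $P=\D^{k+1}\times\Sigma\times\Sigma\times\cdots$, with points $y=(y_0,y_1,\dots)$. By the Stone--Weierstrass theorem there is a dense sequence $(g_i)_{i\geq1}$ in $C(P,\R^{k+1})$ such that $g_i$ is a Lipschitz function of $y_0,\dots,y_{i-1}$ alone. Let $X$ be the $c_0$-sum of copies of $\R^{k+1}$, which is isomorphic to $c_0$. Embed $P$ in $X$ by $x_i=\mu_iy_i$, where $\mu_0=1$ and the numbers $\mu_i\in\,]0,2^{-i}]$ are chosen successively so small that
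\begin{equation}\label{weights}
\mu_i|g_i(y)-g_i(y')|\leq\frac{2^{-i}}{C}\max_{l<i}|x_l-x'_l|\quad\forall\, y,y'\in P.
\end{equation}
Let $S$ be the compact subset of $P$ defined by $\psi(g_i(y),y_i)=0$ for all $i\geq1$.

The mapping $g_i-y_i$ does not vanish on $S$. Given a continuous $f:S\to\R^{k+1}$ and $\lambda>0$, extend $f$ to $P$ and choose $i$ with $\|g_i-\lambda f\|\leq1$. Then $(g_i-y_i)/\lambda$ is within $2/\lambda$ of $f$. By (D2), $\dim S\leq k$.

Let $1\leq j\leq k-1$, and consider a continuous mapping $\partial\D^j\to S$ whose image has diameter $d$. Extend its coordinate $x_0$ by coning, and then extend $x_1,x_2,\dots$ in turn by the Claim, with $z=g_i$. If the images of the earlier coordinates have diameters at most $2Cd$, then by \eqref{weights} the image of $x_i$ has diameter at most $Cd+2^{-i}\cdot2Cd\leq2Cd$. The resulting mapping $\D^j\to S$ is continuous since $\mu_i\to0$. So $S$ is linearly $(k-2)$-connected at every point.

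Define $\bar x$ by $\bar y_0=0$ and $\bar y_i=-g_i(\bar y)/|g_i(\bar y)|$, with $\bar y_i$ arbitrary if $g_i(\bar y)=0$. Each of the constraints defining $S$ holds on a whole neighbourhood of $\bar x$ in $P$. Fix a unit vector $h\in\R^{k+1}$ and an integer $n\geq1$. For $x\in S$ near $\bar x$ and small $t>0$, put $x'_0=x_0+th$ and $x'_i=x_i$ for $1\leq i\leq n$. The first $n$ constraints still hold. For $i>n$ put $y'_i=p(g_i(y'),y_i)$. Then $|y_i'-y_i|\leq\Lambda|g_i(y')-g_i(y)|$, and \eqref{weights} gives $|x'_i-x_i|\leq2^{-i}t$ by induction. Hence $x'\in S$ and $d_S(x+t(h,0,0,\dots))\leq2^{-n}t$. As $n$ is arbitrary, $(h,0,0,\dots)\in T(S,\bar x)$. The last assertion follows from Lemma \ref{flat}.
\end{proof}

\begin{remark}
The finiteness of $k$ is also essential. Let $Z=\{u\in\ell^2:|u_n|\leq2^{-n}\ \forall\, n\}$. This compact convex set generates a dense cone, so the convex function $d_Z$ has subdifferential $\{0\}$ at $0$ and is strictly Hadamard differentiable there. The set $S=(\ell^2\times\{0\})\cup\gh d_Z$ therefore satisfies $T(S,0)=\ell^2\times\{0\}$. It is linearly connected, since one can pass between its two sheets through a nearest point of $Z$. Each vertical line meets it in at most two points. Still, it is not a graph over $T(S,0)$ in any neighbourhood of $0$.
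\end{remark}

\section{Strict differentiability of sets of small density}

No connectivity is assumed in this section. The set
$$(\R^k\times\{0\})\cup\{(u,\max\{u_1,0\}^2):u\in\R^k\}$$
has a continuous field of tangent $k$-planes. Its density is $3/2$ where the two sheets separate, and $1$ elsewhere. So the constant $3/2$ below is optimal, as it is in \cite{GH,KLN}. The idea of looking for a point with a second sheet over half of the tangent plane comes from those papers. The difficulty here is that $S$ is not known to be a union of sheets, and that the fibres of the projection may be infinite.

Let $\pi$ be a continuous projection of $X$ onto a $k$-dimensional subspace $V$. The {\it fibre} of $x\in S$ is $S\cap\pi^{-1}(\pi x)$. For $\varepsilon\in\,]0,1/2]$, we call $\pi$ {\it $\varepsilon$-regular} at $x\in S$ if there is $r>0$ such that for all $y\in S\cap B(x,r)$ and $h\in rB_V$ there is $y'\in S$ with
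\begin{equation}\label{reg}
\pi y'=\pi y+h,\qquad\|y'-y-h\|\leq\varepsilon\|h\|.
\end{equation}
We call $y'$ a {\it lift} of $y$ over $\pi y+h$. The points at which $\pi$ is $\varepsilon$-regular form an open subset of $S$. If $V\subset T(S,x)$, then $\pi$ is $\varepsilon$-regular at $x$ for every $\varepsilon$, by Proposition \ref{lift} with $m=0$ and $\bar v=0$.

The projection may have a large norm. The first lemma shows that this causes no loss in counting sheets.

\begin{lemma}\label{count}
If $\pi$ is $\varepsilon$-regular at $x$, then every sufficiently small open ball $G$ about $x$ satisfies
$$\Hm^k(S\cap G)\geq(1-\varepsilon)^k\int_V\#\big(S\cap G\cap\pi^{-1}(u)\big)\,d\Hm^k(u).$$
\end{lemma}

\begin{proof}
Take $r$ as in \eqref{reg} and $G\subset B(x,r/2)$. The integrand is lower semicontinuous by \eqref{reg}. We may assume $\Hm^k(S\cap G)<\infty$. Then the integrand is finite almost everywhere, by (H2). For $n>2/r$, let $Z_n$ be the set of $y\in S\cap G$ whose fibre has no other point at distance less than $1/n$ from $y$. Lifting such a second point shows that the complement of $Z_n$ in $S\cap G$ is relatively open. For almost every $u$, the set $S\cap G\cap\pi^{-1}(u)$ is contained in $\bigcup_nZ_n$.

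Let $y,z\in Z_n$ with $\|y-z\|\leq1/(4n\|\pi\|)$. A lift of $z$ over $\pi y$ is at distance less than $1/n$ from $y$, so it equals $y$. By \eqref{reg}, $\|y-z\|\geq(1-\varepsilon)\|\pi y-\pi z\|$. The separable set $\bigcup_nZ_n$ can thus be split into countably many disjoint Borel sets on which $\pi$ is $(1-\varepsilon)^{-1}$-Lipschitzian. Apply (H2) to each of them and add.
\end{proof}

We call $x\in S$ a {\it branch point} of $\pi$ if $x$ is isolated in its fibre and there is an open ellipsoid $E\subset V$, with $\pi x$ on its boundary, having the following property: for every neighbourhood $G$ of $x$, the set $S\cap G\cap\pi^{-1}(u)$ has at least two points for all $u\in E$ close enough to $\pi x$. This notion depends only on the kernel of $\pi$.

\begin{lemma}\label{branch}
Let $x$ be a branch point of $\pi$ at which $\pi$ is $\varepsilon$-regular. Then
\begin{equation}\label{cone}
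\|y-x-\pi(y-x)\|\leq\varepsilon\|\pi(y-x)\|\quad\hbox{for all $y\in S$ near $x$},
\end{equation}
and
$$\Theta_*^k(S,x)\geq\frac32\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^k.$$
\end{lemma}

\begin{proof}
For $y$ near $x$, a lift of $y$ over $\pi x$ is near $x$, so it equals $x$. This proves \eqref{cone} on some neighbourhood $G_0$ of $x$. Let $s$ be small and let $u\in V$ satisfy $\|u-\pi x\|<s/(1+\varepsilon)$. By \eqref{cone}, the points of $S\cap G_0$ over $u$ are at distance less than $s$ from $x$. There is at least one such point, and there are at least two if $u\in E$. Balls of $V$ are centrally symmetric, so the proportion of a ball about $\pi x$ which lies in $E$ tends to $1/2$ as its radius tends to $0$. The estimate now follows from Lemma \ref{count} and (H1).
\end{proof}

\begin{proposition}\label{exist}
Suppose that $V\subset T(S,\bar x)$ and $\Theta^k_*(S,\bar x)<\infty$. If $S$ is not strictly differentiable of dimension $k$ at $\bar x$, then every neighbourhood of $\bar x$ contains a branch point of $\pi$.
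\end{proposition}

\begin{proof}
If $\pi$ were injective on $S$ near $\bar x$, then for $a,b\in S$ near $\bar x$ any lift of $a$ over $\pi b$ would equal $b$. Since \eqref{reg} holds near $\bar x$ with arbitrarily small $\varepsilon$, the set $S$ would be flat along $V$, and Lemma \ref{flat} would contradict the hypothesis. So $\pi$ is injective on no neighbourhood of $\bar x$ in $S$. Fix an arbitrarily small $r>0$ such that $\Hm^k(S\cap B(\bar x,r))<\infty$ and \eqref{reg} holds at $\bar x$ with this $r$ and $\varepsilon=1/2$. We shall find a branch point in $B(\bar x,r)$.

{\it Step 1: tubes.} Let $x\in S$ and $0<\delta<R$, with $B(x,3R)\subset B(\bar x,r)$. Suppose that no point of the fibre of $x$ has its distance to $x$ in $]R-\delta,R+\delta[$. Let $O\subset V$ be an open ellipsoid centred at $\pi x$, of diameter at most $\delta$. For $u\in O$ put
$$F(u)=\{y\in S:\pi y=u,\ \|y-x-\pi(y-x)\|\leq R\},\qquad N(u)=\#F(u).$$
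If $y\in F(u)$, a lift of $y$ over $\pi x$ is within $R+\delta/2$ of $x$, hence within $R-\delta$. Therefore $\|y-x-\pi(y-x)\|\leq R-\delta/2$. It follows that the {\it tube} $\bigcup_{u\in O}F(u)$ is open in $S$, and that every lift of $y$ over a point $u'\in O$ belongs to $F(u')$. Consequently $F$ has nonempty values and is continuous for the Hausdorff distance, and $N$ is lower semicontinuous. By (H2), $N$ is finite almost everywhere. The tube is contained in $B(x,2R)$.

{\it Step 2: there is a tube about $\bar x$.} Otherwise the distances from $\bar x$ to the points of its fibre are dense in $[0,r/3]$. Fix an integer $n\geq1$. For small $s>0$, choose $y_1,\dots,y_n$ in this fibre with
$$\Big|\,\|y_i-\bar x\|-\frac{is}{3n}\,\Big|<\frac{s}{12n}.$$
Their mutual distances exceed $s/(6n)$. For $h\in\frac s3B_V$, their lifts over $\pi\bar x+h$ with $\varepsilon=1/(4n)$ are distinct and lie in $B(\bar x,s)$. By (H1) and (H2), $\Theta^k_*(S,\bar x)\geq n(3\|\pi\|)^{-k}$. This is impossible for large $n$.

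{\it Step 3: a singular point which is isolated in its fibre.} Take a tube about $\bar x$, and let $n_0<\infty$ be the minimum of $N$. The set $O_0=\{N=n_0\}$ is nonempty and closed in $O$. Suppose that $\pi$ is injective on $S$ near every point of $F(u)$, for every $u\in O_0$. Then $O_0$ is open, by the continuity of $F$. Hence $O_0=O$ and $\pi$ is injective near $\bar x$, a contradiction. So the tube contains a point $x_1$ which is isolated in its fibre, and such that $\pi$ is injective on no neighbourhood of $x_1$ in $S$.

{\it Step 4: a branch point.} Since $x_1$ is isolated in its fibre and interior to $B(\bar x,r)$, there is a tube about $x_1$ with $F(\pi x_1)=\{x_1\}$. We now use $O$, $F$ and $N$ for this tube. The open set $\{N\geq2\}$ accumulates at $\pi x_1$. Give $V$ a Euclidean norm for which $O$ is a ball of radius $1$, and choose $u_2\in\{N\geq2\}$ within $1/3$ of $\pi x_1$. Let $E$ be the largest open Euclidean ball about $u_2$ contained in $\{N\geq2\}$. Its radius is at most $1/3$, so its closure lies in $O$. By maximality its boundary contains a point $u_*$ with $N(u_*)=1$. By the continuity of $F$, the unique point of $F(u_*)$ is a branch point.
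\end{proof}

\begin{theorem}\label{point}
Let $S$ be a closed subset of a real Banach space, $\bar x\in S$ and $k\geq1$. Then the following are equivalent:
\begin{itemize}
\item[$1)$] $S$ is strictly differentiable of dimension $k$ at $\bar x$;
\item[$2)$] $T(S,\bar x)$ contains a $k$-dimensional subspace, and for some neighbourhood $U$ of $\bar x$
$$\sup_{x\in S\cap U}\Theta^k_*(S,x)<\frac32.$$
\end{itemize}
\end{theorem}

\begin{proof}
$1)\Rightarrow2)$: By Lemma \ref{flat}, $V=T(S,\bar x)$ is a $k$-dimensional subspace along which $S$ is flat. Let $\pi$ be a projection onto $V$ and let $\delta\in\,]0,1[$. For $a,b\in S$ near $\bar x$,
$$(1-\delta)\|a-b\|\leq\|\pi a-\pi b\|\leq(1+\delta)\|a-b\|.$$
By (H1), $\Theta^k_*(S,x)\leq(1+\delta)^k(1-\delta)^{-k}$ for $x\in S$ near $\bar x$. It remains to take $\delta$ small.

$2)\Rightarrow1)$: Let $\pi$ be a projection onto the given subspace. Choose $\varepsilon$ so small that the lower bound in Lemma \ref{branch} exceeds the supremum in $2)$. Since $\pi$ is $\varepsilon$-regular at all points of $S$ near $\bar x$, some neighbourhood of $\bar x$ contains no branch point. Proposition \ref{exist} gives $1)$.
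\end{proof}

When the tangent cone is controlled at every point, the bound on the density need not be uniform.

\begin{theorem}\label{global}
Let $S$ be a closed subset of a real Banach space $X$ and let $k\geq1$. Then $S$ is a $k$-dimensional $C^1$-submanifold of $X$ if and only if, for every $x\in S$, the cone $T(S,x)$ contains a $k$-dimensional subspace and $\Theta^k_*(S,x)<3/2$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{point}. For sufficiency, by Lemma \ref{flat} it is enough to show that $S$ is strictly differentiable of dimension $k$ at each $\bar x\in S$. Suppose that it is not. Let $\pi$ be a projection, with kernel $W$, onto a $k$-dimensional subspace of $T(S,\bar x)$. Proposition \ref{exist} gives a branch point $x_*$ at which $\pi$ is $\frac12$-regular.

Let $V_*\subset T(S,x_*)$ be a $k$-dimensional subspace. By \eqref{cone}, $K(S,x_*)\cap W=\{0\}$. Since $W$ has codimension $k$, it follows that $X=V_*\oplus W$. The projection $\pi_*$ onto $V_*$ along $W$ has the same kernel as $\pi$, so $x_*$ is a branch point of $\pi_*$. Moreover $\pi_*$ is $\varepsilon$-regular at $x_*$ for every $\varepsilon$. Lemma \ref{branch} gives $\Theta_*^k(S,x_*)\geq3/2$, a contradiction.
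\end{proof}

\begin{remark}
The proofs are local, so they apply to locally closed sets. By \eqref{KT}, contingent cones in $\R^n$ which form a continuous field of $k$-planes coincide with the Clarke tangent cones. Theorem \ref{global} therefore contains the density criteria of \cite{GH} and \cite{KLN}.
\end{remark}

\end{document}
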